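# Stability of Multiagent Traffic Control on Finite Roads: Sharp Storage Bounds Independent of Network Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A road holds finitely many vehicles, and a full road blocks the junction behind it. We ask how much storage a lane needs for junction agents to carry a fraction $1-\varepsilon$ of the network's capacity. The model has unknown Poisson demand, random hidden routes, first-in first-out lanes, spillback, gridlock and lost time between phases. The answer is governed by the logarithm of the number of junctions within one trip length $H$, however large the network is. On networks of polynomial growth with turning probabilities, agents that learn their green times and talk only to neighbours need $O(\varepsilon^{-1}\log(H/\varepsilon))$ places per lane. For $H\ge1/\varepsilon$ this is optimal, even among centralized controllers. On arbitrary networks of bounded degree with trips of length at most $H$, the worst-case requirement at a fixed high load is $\Theta(H)$. In both cases the mean queues are bounded independently of the network size.

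## 1 Introduction

Sen and Bhatnagar [1] study the convergence of Q-learning agents that set round-robin green times in a network with Poisson arrivals, turning probabilities and finite roads. Their purpose is to maximize traffic flow without a central controller. Convergence alone does not say how much traffic the agents carry. We study this question directly: can local agents keep an arbitrarily large network of finite roads flowing close to capacity?

With unlimited storage, back-pressure and max-pressure control attain the capacity region [2, 3]. So does proportional scheduling in first-in first-out (FIFO) networks [4]. Finite storage is a recognized gap in this theory [5]. Gregoire et al. [6] show that it can deadlock back-pressure, and they prove work conservation for a modified rule. The stability results of [7, 8] use a separate buffer for each flow, of size growing with the route length or the network. The result of [9] needs capacities above a network-dependent threshold, and the small buffers of [10] rely on dropping packets.

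We prove storage bounds that do not depend on the network size, together with matching lower bounds. To our knowledge these are the first such bounds for stochastic FIFO networks near capacity. The difficulty is that, with fixed storage, a large network is always overflowing somewhere. Jams of every size occur, and they must be removed without stopping the other traffic for long.

Several ingredients come from earlier work. These are lockstep forwarding [11], emulation of a product-form network [12], a spare place to prevent deadlock [13], counting of bad clusters [14], and hierarchical error correction [15].

We proceed in three steps.

- First, we give the model and the theorems, and prove the lower bound on an example network.
- Second, we describe the components of the controller.
- Finally, we prove stability, for bounded routes on any network and then for unbounded routes on networks of polynomial growth.

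## 2 Modelling and Stability

### 2.1 Modelling the network and the agents

There are $n$ junctions, and time is divided into unit slots. An *internal lane* joins two junctions and holds at most $K\ge1$ vehicles. An *entry lane* comes from outside and has no limit. The position of a vehicle is the junction at the end of its lane. Distances are graph distances, ignoring directions. The network starts empty.

Each junction has at most $\Delta$ incoming lanes, $\Delta$ outgoing lanes and $\Delta$ phases. A phase is a set of incoming lanes, and every incoming lane belongs to some phase. Phases follow a fixed round-robin order, and each change wastes $L$ slots. The agent at the junction chooses their durations.

In each slot of a phase, the agent may release or hold the first vehicle of each lane in that phase. A released vehicle either exits or joins the back of its next lane. Joining requires a place that was free at the start of the slot. Vehicles never overtake or change route, so permanent gridlock is possible.

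Vehicles arrive at the entry lanes $e$ as independent Poisson processes of rates $\lambda_e$. Each has an independent random route, whose law depends on its entry. The length of a route is its number of lanes, counted with repetition. Define the flow of lane $x$ and the load function of junction $j$ by

$$f_x=\sum_e\lambda_e\,\mathbb E[\text{visits to }x\text{ by a route from }e],$$

$$\sigma_j(y)=\min\Big\{\sum_p t_p:\ t_p\ge0,\ \sum_{p\ni x}t_p\ge y_x\text{ for every lane }x\text{ into }j\Big\},$$

where $p$ runs over the phases of $j$. Even with unlimited storage, stability requires $\sigma_j(f)\le1$ for all $j$.

A *controller* may use the whole past, including the next lane of each first vehicle. It does not see the rest of any route. A controller is *local* if each agent uses only:

- the occupancies of its own incoming and outgoing lanes, the turns of their first vehicles at its junction, and its own arrival times;
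- the slot number and private randomness;
- one message per slot from each neighbour.

Messages may contain lane names and time stamps. Our agents know the constants in the theorems, but not the rates or the route laws.

Let $Q_e(t)$ be the number of vehicles in entry lane $e$. The network is *stable* if, for every $e$,

$$\bar Q_e:=\sup_{t\ge1}\frac1t\sum_{u<t}\mathbb E\,Q_e(u)<\infty .$$

We use the following assumptions, where $0<\varepsilon\le1/2$, $A\ge1$, and $H,d$ are positive integers.

- **(A1) Load.** $\sigma_j(f)\le1-\varepsilon$ for all $j$.
- **(A2) Trip length.** From each entry, a route is longer than $r$ with probability at most $2\exp(-r/H)$.
- **(A3) Growth.** Every ball of radius $r\ge1$ contains at most $Ar^d$ junctions.
- **(A4) Turning probabilities.** Routes follow a single Markov chain on the lanes, as in [1].

A street grid satisfies (A3) with $d=2$ and $A$ independent of its size. Every network satisfies it with $d=1$ and $A=n$.

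### 2.2 Storage bounds

**Theorem 1.** *Assume (A1)–(A3). There is a constant $C=C(d,\Delta,L)$ such that a local controller achieves $\bar Q_e\le C(AH/\varepsilon)^9$ for all $e$ whenever*

$$K\ge C\varepsilon^{-2}\log(AH/\varepsilon).$$

*If (A4) also holds, then $K\ge C\varepsilon^{-1}\log(AH/\varepsilon)$ suffices.*

**Theorem 2.** *Assume (A1), and let all routes have length at most $H$. Let $V\ge\max(H,2)$ bound the number of junctions in a ball of radius $H$. There is a constant $C=C(\Delta,L)$ such that a local controller achieves $\bar Q_e\le CH\varepsilon^{-4}\log V$ for all $e$ whenever*

$$K\ge C\varepsilon^{-3}\log V.$$

*Since $V=(2\Delta)^{H+1}$ is always allowed, storage $O(H/\varepsilon^3)$ suffices on every network.*

**Theorem 3.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $m\ge4$ be even, let $0\le h\le m$ be an integer, and let $\varepsilon\le\varepsilon_0$. Some network with $\Delta=2$ and $n=2^h(h+3m)$ satisfies (A1) and is unstable under every controller if*

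$$K<c\,\varepsilon^{-1}\log n .$$

*This holds even for $L=0$. The routes can be chosen either to satisfy (A2) and (A4) with $H=6m$, or to have length at most $6m$. For $h=0$, (A3) holds with $A=9$ and $d=1$.*

For $\varepsilon\le\varepsilon_0$ and fixed $\Delta\ge2$ and $L$, the theorems determine the worst-case storage in three settings.

| Class of networks | Necessary and sufficient $K$ |
|---|---|
| Any size, (A1)–(A4), fixed $A\ge9$ and $d$, $H\ge1/\varepsilon$ | $\Theta(\varepsilon^{-1}\log H)$ |
| At most $n$ junctions, any topology, (A1), (A2), (A4), $C\log n\le H\le n$, $\varepsilon\ge1/n$ | $\Theta(\varepsilon^{-1}\log n)$ |
| Any size and topology, (A1), routes of length at most $H$, fixed $\varepsilon$ | $\Theta(H)$ |

The controllers are not Q-learning, and their constants are large. We do not know the optimal power of $\varepsilon$ without (A4). For unbounded routes on networks of exponential growth, our upper bound still contains $\log n$.

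### 2.3 Example: a network that needs large storage

We prove Theorem 3. The network has junctions $(j,w)$ with $0\le j\le h$ and $w\in\{0,1\}^h$. Each $(0,w)$ has an entry of rate $1-\varepsilon$. From $(j-1,w)$, a vehicle moves to level $j$, and bit $j$ of $w$ is flipped with probability $1/2$.

Each $(h,w)$ is the first of $m$ junctions on a one-way street. At the $i$-th of them, a vehicle turns into a side lane with probability $1/(m-i+1)$. The side lane leads to a *loop* of two junctions and two lanes. The vehicle crosses the far junction of the loop $G$ times and exits at the last crossing. We take $G$ either geometric with mean $m$, which gives (A4), or uniform on $\{1,2m-1\}$. Each lane is a phase by itself.

There are $\ell=2^hm\ge n/4$ loops, and every vehicle uses a uniformly random one. Every junction has load at most $1-\varepsilon$. Routes have length at most $2m+2G$, which gives the stated length bounds. For $h=0$, a ball of radius $r$ has at most $3(2r+1)\le9r$ junctions.

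**One loop is slow.** Fix a large integer $\nu>4K$ and a window of $t=m(\nu-4K)$ slots. Consider the $\ell/2$ loops on the first halves of the streets. Generate the randomness inside each loop $i$ from its own i.i.d. list, and define $X_i$ as follows.

- In the geometric case, the list gives the successive exit-or-return decisions at the far junction. Let $X_i$ count the exits among the next $m\nu$ unrevealed decisions.
- In the bounded case, the list gives $G$ for the successive vehicles that enter. Let $X_i$ be the largest $k$ for which the next $k$ values sum to at most $m\nu$.

The far junction passes at most $t$ vehicles in the window, and the loop holds at most $2K$. So in both cases at most $X_i+2K+1$ vehicles enter loop $i$ during the window.

The $X_i$ are i.i.d. and independent of the past. They satisfy $\mathbb EX_i\le\nu+1$, by Wald's identity in the second case, and $\mathbb P(X_i\ge\nu)\ge1/2$. The standard lower bound on binomial tails gives absolute constants $c',C'>0$ with

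$$\mathbb P(X_i\le\nu-z\sqrt\nu)\ge c'\exp(-C'z^2),\qquad 0<z\le\sqrt\nu/8 .$$

Take $z=\sqrt{(\log\ell)/C'}$, assuming it lies in this range. With probability bounded below, $X_1\ge\nu$ and some other $X_i\le\nu-z\sqrt\nu$. Since $\min_iX_i=X_1-(X_1-\min_{i>1}X_i)^+$, there is an absolute $c_1>0$ with

$$\mathbb E\min_iX_i\le\nu+1-c_1\sqrt{\nu\log\ell}. \tag{1}$$

**The slow loop limits all entries.** Condition on the past and on all the lists, and let $i^*$ attain the minimum. Let $\psi(y)$ be the probability that a vehicle joining lane $y$ goes on to enter loop $i^*$. Sum $\psi$ over the internal lanes outside the loops. Each of the $h$ levels contributes $2/m$, the street at most $1$, and the side lane $1$. The total is at most $4$.

Call a vehicle *started* once it has become first in its entry lane. Each vehicle starts with probability $1/\ell$ of using loop $i^*$. As its turns are revealed, this conditional probability is a martingale.

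Now sum these probabilities over the started vehicles that have not yet entered a loop. Each lane $y$ accounts for at most $K$ vehicles in it and two first vehicles heading for it. The sum is therefore always between $0$ and $4(K+2)$. By the martingale property,

$$\frac1\ell\,\mathbb E[\text{vehicles started in the window}]\le\mathbb E[\text{vehicles entering }i^*]+4(K+2)\le\mathbb E\min_iX_i+6K+9 .$$

The expected number of arrivals in a window is $\ell(1-\varepsilon)(\nu-4K)$. If it exceeds the bound on started vehicles, the expected entry queues grow linearly. By (1), stability thus requires

$$10K+10\ge c_1\sqrt{\nu\log\ell}-\varepsilon\nu .$$

Choose $\nu=\lceil c_1^2\log\ell/(4\varepsilon^2)\rceil$. For small $\varepsilon_0$, $\nu$ is large and $z$ is in the allowed range. Either $\nu\le4K$, or the last display gives $21K\ge c_1^2\log\ell/(4\varepsilon)$. Both cases prove Theorem 3. ∎

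## 3 General Control Scheme

### 3.1 Rounds, blocks and periods

A *round* is one signal cycle of $T$ slots, where $T$ will be at least a large multiple of $\Delta(L+1)/\varepsilon$. The controllers use only $12\Delta T$ places per lane, so from now on $K=12\Delta T$.

A vector $y$ *fits* at $j$ if $\sigma_j(y)\le(1-\varepsilon/4)T$. The agent can then give each lane $x$ at least $\lceil y_x\rceil$ green slots in one round, allowing for rounding and lost time. The function $\sigma_j$ is monotone and homogeneous, and $\sigma_j(y+z\mathbf1)\le\sigma_j(y)+\Delta z$ for $z\ge0$.

The $k$-th *block* of an entry consists of the vehicles arriving in $[(k-1)B,kB)$. Traffic is served in *basic periods* of $E_0$ slots, where

$$B=(1+\eta)E_0,\qquad \varepsilon/4\le\eta\le1 . \tag{2}$$

At the start of a basic period each entry is *open* or *closed*. An open entry *admits* its oldest unadmitted block, if that block's time interval has ended. Only admitted vehicles are released. No decision uses the contents of an unadmitted block. These blocks are therefore independent of the *past*, by which we now mean the admitted blocks and the private randomness used so far.

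An agent *halts* for the rest of the basic period if it cannot carry out an instruction, or if a release would take the last place in a lane. Admitted vehicles that remain after the period's service rounds are *stranded*. An entry containing a stranded vehicle will always be closed.

### 3.2 Convoy mode

To run a block at *speed* $s$, cut its time interval into pieces of length $sT$. The vehicles of the $k$-th piece are *due* in round $k$. A vehicle released in round $k$ is due at its next junction in round $k+1$. Each agent releases exactly the due vehicles, and halts if their counts do not fit. This respects the FIFO order.

Let $Y_x(k)$ be the number due in lane $x$ in round $k$ if nobody halts. A vehicle is due in at most one lane in a given round. Hence $Y_x(k)$ is Poisson with mean at most $sTf_x$. For $s=1+\varepsilon/2$, the counts fit whenever

$$Y_x(k)\le sTf_x+\varepsilon T/(4\Delta) \tag{3}$$

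for all lanes at the junction. By the Chernoff bound, (3) fails with probability at most $\exp(-c\varepsilon^2T)$, where $c=c(\Delta)>0$. For $s=1/2$ we can allow the deviation $T/(4\Delta)$, which is exceeded with probability at most $\exp(-cT)$.

If the junction at the end of an internal lane has not halted before round $k$, that lane holds at most $2\Delta T$ vehicles during round $k$. So an agent halts for lack of space only if a neighbour halted in an earlier round.

### 3.3 Token mode

This mode uses estimates $\hat f_x$ of the flows. Put

$$s=1+\varepsilon/2,\qquad \delta=\frac{\varepsilon}{24\Delta},\qquad \mu_x=s\hat f_x+3\delta,\qquad g_x=(\mu_x+\delta)T .$$

The agent gives lane $x$ at least $g_x$ green slots in every round, and halts if $g$ does not fit.

For each incoming lane $x$, the agent simulates a FIFO queue of *tokens*, served at the rings of a Poisson clock of rate $\mu_x$. At an entry, tokens arrive by replaying the arrival times of the block at speed $s$.

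A token served at time $u$ becomes a *permit*, which is usable from the next round on. The agent uses permits as fast as the green time allows, oldest first, and releases one vehicle per permit. If that vehicle joins lane $y$, the token is passed on and joins the simulated queue of $y$ at time $u+4T$. The agent halts if a permit issued in round $k$ is still unused after round $k+2$.

Every token reaches a lane together with a vehicle. So each usable permit has a vehicle that was present at the start of the round. In both modes, then, a vehicle moves at most once per round.

### 3.4 Repair sweeps

Suppose every internal lane holds at most $K-1$ vehicles. A lane containing stranded vehicles *points* to the next lane of its first vehicle. A *sweep of depth $S$* takes $S+2$ rounds.

1. In the first round, each agent considers its lanes one at a time. It releases the first stranded vehicle if that vehicle exits or its next lane holds at most $K-2$ vehicles.
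2. For $S$ rounds, lane names are forwarded along the pointers. Each lane learns whether it lies on a pointer cycle of length at most $S$.
3. In the last round, every lane on such a cycle releases one vehicle.

The *work* of a set of vehicles is the total number of junction crossings they have left.

**Lemma 4.** *A sweep is feasible, ends with at most $K-1$ vehicles per internal lane, and moves each vehicle at most twice. Suppose a nonempty set of stranded vehicles has work at most $S$, and its remaining routes share no junction with those of other admitted vehicles. Then a sweep of depth $S$ reduces its work.*

*Proof.* Pointer cycles are disjoint. In step 3, each lane on a cycle gains one vehicle and loses one, so one spare place is enough in any order of release.

Suppose step 1 moves no vehicle of the set. Then each lane occupied by the set points to another such lane. Hence there is a cycle, of length at most $S$, and step 3 moves it. ∎

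### 3.5 Stochastic tools

We use two classical facts.

- **(F1)** [16, Chapter 3]. Consider an open network with Poisson input, Markov routing, exponential single servers of rates $\mu_x$ and constant transfer delays. If the flows are $\phi_x<\mu_x$, it has a stationary version in which queue $x$ has length at least $k$ with probability $(\phi_x/\mu_x)^k$.
- **(F2)** [17]. A random walk from $0$ with i.i.d. steps of mean $-\alpha<0$ and variance $\beta$ has expected maximum at most $\beta/(2\alpha)$.

Fix an entry $e$. Call a slot *lost* unless it lies in a basic period in which $e$ is open. Define

$$Z(t)=\max_{0\le u\le t}\big(\#\{\text{lost slots in }[t-u,t)\}-\eta u/2\big).$$

**Lemma 5.** $\mathbb E\,Q_e(t)\le6B+4\,\mathbb EZ(t)+1$.

*Proof.* Let $\Lambda(t)$ be $t$ minus $B$ times the number of blocks admitted by time $t$. Let $t_0\le t$ be the last start of a basic period at which $e$ was open but had no complete block. Time $0$ is such a start, and $\Lambda(t_0)<B$.

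Every later open period admits a block. If $J$ slots are lost in $[t_0,t)$, then (2) gives

$$\Lambda(t)\le2B+(t-t_0)-(1+\eta)(t-t_0-J)\le2B+2Z(t).$$

Each vehicle in $e$ is unadmitted or belongs to the last admitted block. It therefore arrived in the last $\Lambda(t)+B$ time units.

Let $X=\sup_u(\#\{\text{arrivals in }[t-u,t]\}-2u)$. Since $\lambda_e\le1$, the exponential martingale inequality gives $\mathbb P(X\ge x)\le\exp(-x)$. Take expectations in $Q_e(t)\le2(\Lambda(t)+B)+X$. ∎

## 4 Stability Proof

By Lemma 5, it remains to show that entries lose little time.

- For bounded routes, we repair each jam while traffic continues elsewhere.
- For unbounded routes, we first show that a single period rarely strands a vehicle at a given junction.
- We then remove the stranded vehicles by repairs on increasing time scales.

### 4.1 Bounded routes on arbitrary networks

We prove Theorem 2. Let $T=\lceil C_1\varepsilon^{-3}\log V\rceil$ with $C_1$ large, and let $R=\lceil24H/\varepsilon\rceil+3H$.

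**The controller.** Basic periods follow one another and have $R$ rounds each. A block is fed in during the first $R-3H$ rounds, in convoy mode at speed $1+\varepsilon/2$. This defines $B$, and (2) holds. The next $H$ rounds let the routes finish.

At that moment, every junction holding a stranded vehicle, old or new, sends a notice to distance $2H$. The last $2H$ rounds allow it to spread. Entries that receive a notice are closed in the next period, and all others are open.

The routes of newly admitted vehicles then share no junction with the remaining routes of older ones. So the vehicles stranded in a given period can be repaired on their own. They undergo sweeps of depths $1,2,3,\dots$, and their age is passed along with them. By Lemma 4, an isolated set of work at most $W$, where $W\ge1$, is gone after $2W$ sweeps. This takes at most $8W^2$ rounds.

**Bad junctions.** For the analysis, give an independent dummy block to each entry that admits none. The resulting families of blocks are i.i.d. across periods.

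Fix a period and compute $Y_x(k)$ from all its blocks, real and dummy. Call a junction *bad* if (3) fails there in some round. This has probability at most

$$p=\Delta R\exp(-c\varepsilon^2T).$$

These events are independent for junctions pairwise more than $2H$ apart.

The vehicles actually due at a running agent are among those counted by $Y$. By Section 3.2, every halted agent is therefore within distance $R$ of a bad junction. So is every newly stranded vehicle.

**Clusters.** Fix an entry at junction $v$. Let $\mathcal C$ be the set of bad junctions reachable from $v$ through bad junctions in steps of length at most $3R$. Let $\mathcal F$ be the vehicles newly stranded within distance $R$ of $\mathcal C$. Vehicles travel a distance less than $H$, and $R\ge3H$. Hence $\mathcal F$ is isolated, and no other vehicle of this period can ever close the entry.

Build $\Sigma\subseteq\mathcal C$ greedily. While some point of $\mathcal C$ is farther than $2H$ from $\Sigma$, some such point lies within $3R+2H\le4R$ of $\Sigma\cup\{v\}$. Add the first one in a fixed order. At the end:

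- the points of $\Sigma$ are pairwise more than $2H$ apart;
- $\Sigma\cup\{v\}$ is connected by steps of length at most $4R$;
- every vehicle of $\mathcal F$ entered within distance $4R$ of $\Sigma$.

A ball of radius $4R$ has at most $U=V^{\lceil4R/H\rceil}$ junctions. By the usual count of connected sets, there are at most $(6U)^k$ candidates for $\Sigma$ of size $k$. Each is entirely bad with probability at most $p^k$.

For a candidate $\Sigma$, let $W_\Sigma$ be $H$ times the number of vehicles in the blocks within distance $4R$ of it. That number is Poisson with mean at most $\Delta kUB$.

Put $\tau=8W_\Sigma^2$ for the actual $\Sigma$, with $\tau=0$ if $\mathcal C$ is empty. Vehicles of this period can close the entry only in the next $\tau$ periods. By Cauchy–Schwarz,

$$\mathbb E\tau^2\le C\sum_{k\ge1}(6U)^kp^{k/2}(H\Delta kUB)^4 .$$

Each of $U,B,H,R,1/\eta$ is at most $C_1V^{C/\varepsilon}$, with $C$ independent of $C_1$. On the other hand, $p\le\Delta RV^{-cC_1/\varepsilon}$. For large $C_1$ we obtain $\mathbb E\tau\le\mathbb E\tau^2\le\eta/4$.

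**Entry queues.** The variables $\tau_g$ of the successive periods $g\ge1$ are i.i.d. Set $\tau_0=0$. Mark the periods in $\bigcup_g(g,g+\tau_g]$, which include all the closed ones.

Fix $k$, and maximize over $0\le j\le k$ the number of marked periods in $(j,k]$ minus $\eta(k-j)/2$. A maximizing $j$ is unmarked, since otherwise $j-1$ would do better. So the maximum is at most

$$\max_j\sum_{g=j}^{k-1}(\tau_g-\eta/2).$$

By (F2) this has mean at most $1/2$. Allowing for two partial periods, $\mathbb EZ(t)\le3E_0$. Lemma 5 gives $\mathbb EQ_e(t)=O(B)=O(H\varepsilon^{-4}\log V)$. ∎

### 4.2 A single period with unbounded routes

We turn to Theorem 1. Set

$$b=4d+20,\qquad a=b(d+2),\qquad M=\lceil C_0AH/\varepsilon\rceil .$$

Let $T=\lceil C_1\varepsilon^{-1}\log M\rceil$ under (A4), and $T=\lceil C_1\varepsilon^{-2}\log M\rceil$ otherwise. We choose $C_1$ large in terms of $d,\Delta,L$, and then $C_0$ large. In particular, $T\le M^3/4$ and $\delta\ge1/M$.

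A basic period has two stages.

1. **Learning.** The first part of the block, of duration $B'=M^5T/2$, is fed in for $M^5$ rounds in convoy mode at speed $1/2$. It has $M^5$ further rounds to finish. An agent that still holds one of these vehicles halts. The estimate $\hat f_x$ is the number of releases from $x$ divided by $B'$.
2. **Service.** The rest of the block is fed in for $M^6$ rounds at speed $s=1+\varepsilon/2$. It has $M^5$ further rounds to finish. We use token mode under (A4), and convoy mode otherwise.

These $r_0=M^6+3M^5$ rounds are followed by $r_0$ idle slots. Thus $E_0=(T+1)r_0$ lies in $[M^6,M^9]$, and $B=B'+sM^6T$ satisfies (2). Vehicles stay within distance $r_0$ of their entries.

Vehicles and messages travel at most one edge per slot. The state at a junction after $E$ slots therefore depends only on the initial data, blocks and private randomness within distance $E$. We call this *finite speed*.

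**Lemma 6.** *Start a basic period with no stranded vehicles and any set of open entries. A given junction $v$ holds a stranded vehicle at its end with probability at most $E_0^{-a}$.*

*Proof.* By finite speed, we may close all entries farther than $E_0$ from $v$. We show that the whole network then empties with the required probability. By (A3), the numbers of open entries, reachable lanes and rounds are at most $M^C$, with $C$ depending only on $d$. All union bounds below have polynomial size in this sense.

Let $f'\le f$ be the flows generated by the entries that admit a block.

*Convoy stages.* By (A2), all routes have length at most $M^2$, except with probability $M^C\exp(-M)$. Together with Section 3.2, this shows that the learning stage delivers every vehicle, except with probability $M^C(\exp(-M)+\exp(-cT))$. The same holds for a service stage in convoy mode, with $c\varepsilon^2T$ in place of $cT$. This proves the lemma without (A4).

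*Estimates.* The total number of visits to $x$ by the routes of the learning stage has mean $B'f'_x$. Routes longer than $M^2$ contribute at most $\delta B'/2$ to this mean. The other routes give a compound Poisson variable with jumps at most $M^2$ and variance at most $M^2B'$.

By Bernstein's inequality, that variable deviates from its mean by more than $\delta B'/2$ with probability at most $2\exp(-cM)$. So we may assume $|\hat f_x-f'_x|\le\delta$ for every lane. For unreachable lanes this is automatic, since only long routes contribute to $f'_x$. Consequently

$$sf'_x+\delta\le\mu_x\le sf'_x+5\delta,\qquad \sigma_j(g)\le\big(s(1-\varepsilon)+6\Delta\delta\big)T\le(1-\varepsilon/4)T .$$

Thus $g$ fits, $g_x\le T$ and $\mu_x\le1$.

*The ideal token network.* Condition on the learning stage. Under (A4), the turns of the successive first vehicles of each lane can be drawn from independent i.i.d. lists. Give the $k$-th turn of lane $x$ to the $k$-th token served at $x$, and ignore halting. The tokens then form a network as in (F1), with flows $sf'_x$.

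This network starts empty, and its input is eventually stopped. Its queue lengths are stochastically dominated by the stationary ones. To see this, use common arrivals and clocks, and attach the routing choices to the clock rings.

Consider the following events, for all reachable lanes and up to five rounds past the end of the stage.

- (i) Each simulated queue has at most $T$ tokens at every round boundary.
- (ii) Each clock rings in every round.
- (iii) In any $k$ consecutive rounds, the clock of $x$ rings at most $(k+1)g_x$ times.
- (iv) Every token has a route of length at most $M^2$.

Each instance of (i) fails with probability at most $(1-\delta)^T$, and each instance of (ii) with probability at most $\exp(-\delta T)$. For (iii), put $\theta=\delta/(\mu_x+\delta)$. Then $\mu_x(\exp\theta-1)\le\theta(\mu_x+\delta)$, so the Chernoff bound gives the failure probability $\exp(-\theta g_x)=\exp(-\delta T)$. A token's route has the law of a vehicle's route, so (A2) controls (iv).

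All the failure probabilities sum to at most $M^C(\exp(-c\varepsilon T)+\exp(-cM))\le M^{-9a}\le E_0^{-a}$. It remains to check that, on (i)–(iv), nobody halts and every vehicle exits.

*Permits are used on time.* Suppose a permit issued in round $k$ survives round $k+2$. Let $j\le k$ be the last round in which all usable permits were used. Round $1$ is such a round. At least $(k-j+2)g_x$ permits were used in rounds $j+1,\dots,k+2$. These and the surviving permit were all issued in rounds $j,\dots,k$, contradicting (iii).

*Lanes do not fill.* At time $t$, the vehicles in an internal lane $x$ are equal in number to the tokens passed to $x$ whose permits are not yet used. Such a token joins the simulated queue by $t+4T$ and is served after $t-3T$.

Let $t'$ be the round boundary in $[t+4T,t+5T)$. Each such token is in the queue at $t'$ or was served in the eight rounds before $t'$. By (i) and (iii), there are at most $10T$ of them. Since $K=12\Delta T$, nobody halts.

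*The network empties.* By (i) and (iii), no simulated queue ever exceeds $3T$. By (ii), each token advances at least once every $3T+5$ rounds. By (iv), all tokens and vehicles are gone within $M^2(3T+5)\le M^5$ rounds after the input stops. ∎

### 4.3 Repair over all scales

A basic period is a *level-$0$ period*. For $i\ge0$, define

$$S_i=E_i^{d+4},\quad r_{i+1}=r_i+2S_i,\quad D_i=S_i(S_i+2)T+r_{i+1},\quad N_i=D_i^2,\quad E_{i+1}=N_iE_i+D_i .$$

Then $r_i\le E_i$, $D_i\le S_i^2E_i$ and $E_i^2\le E_{i+1}\le E_i^b$.

Given a set of open entries, a *level-$(i+1)$ period* lasts $E_{i+1}$ slots and runs as follows.

1. Run $N_i$ level-$i$ periods. In the last $r_i$ slots of each, every junction holding a vehicle left by that period sends a *level-$i$ notice* to distance $r_i$. Entries that receive it stay closed for the rest of the level-$(i+1)$ period. The leftover vehicles stay where they are.
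2. Make a *pause* of $D_i$ slots. Apply $S_i$ sweeps of depth $S_i$ to the vehicles left in step 1, and then idle for $r_{i+1}$ slots.

The first level-$i$ period is the beginning of the first level-$(i+1)$ period. Starting with all entries open, this defines one local controller for all time.

By induction, a vehicle admitted in a level-$i$ period stays within distance $r_i$ of its entry during that period. Every older vehicle is farther than $r_i$ from all open entries. So the two never meet, and the agents treat lanes holding older vehicles as empty. Each period thus runs exactly as if no older vehicles existed.

**Lemma 7.** *For every $i$, conditionally on the past, a given junction $v$ ends a level-$i$ period holding a vehicle admitted in that period with probability at most $E_i^{-a}$. This holds for any set of open entries.*

*Proof.* The case $i=0$ is Lemma 6. Assume the claim for $i$, and write $E=E_i$ and $E'=E_{i+1}$. By finite speed, we may close all entries farther than $E'$ from $v$. Again we show that the whole network empties with the required probability.

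A *fault* is a pair consisting of one of the $N_i$ subperiods and a junction at which that subperiod leaves a vehicle. The number of possible faults is at most

$$N_iA(2E')^d\le E^{b(d+1)+1}\le E^{a-1}.$$

Call two such pairs *separated* if their subperiods differ or their junctions are more than $2E$ apart. Within one subperiod, pairwise separated faults are conditionally independent given the past, by finite speed. Conditioning on the subperiods in turn, any $k$ given pairwise separated faults all occur with probability at most $E^{-ak}$.

Take $k=ab+1$. Then $k$ pairwise separated faults occur with probability at most

$$E^{(a-1)k}E^{-ak}=E^{-ab-1}\le\tfrac12(E')^{-a}.$$

Next consider the blocks that could be admitted in the period, whose number is polynomial in $E$. We have $B\le2E$ and $H\le E^{1/6}$. So, except with probability $\frac12(E')^{-a}$, each has at most $E^2$ vehicles and no route longer than $E$.

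Suppose neither exception occurs. A maximal separated family has fewer than $k$ faults, so there are at most $kA(2E)^d$ faults in all. Each involves at most $\Delta$ lanes, and each of these holds at most $\max(K,E^2)=E^2$ stranded vehicles. The total work is at most

$$kA(2E)^d\Delta E^3\le E^{d+4}=S_i .$$

By Lemma 4, the $S_i$ sweeps remove every vehicle. ∎

### 4.4 Bounding the entry queues

Fix an entry $e$. Every lost slot lies in a pause of length $D_i$, or is lost through a level-$i$ notice, for some $i$. Put $\eta_i=2^{-i}\eta/8$, so that $2\sum_i\eta_i=\eta/2$ and $\eta_iE_i\ge2^{i+2}$. Then

$$Z(t)\le\sum_{i\ge0}\big(Z_i'(t)+Z_i''(t)\big).$$

Here $Z_i'$ and $Z_i''$ are defined like $Z$ for these two kinds of lost slots, with $\eta_i$ in place of $\eta/2$.

*Pauses.* Each pause of length $D_i$ is preceded by at least $N_iE_i\ge D_i/\eta_i$ slots without such a pause. So $Z_i'\le D_i$, and $Z_i'$ is positive for at most $2D_i/\eta_i$ slots per pause. Its average over any initial time interval is at most

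$$\frac{2D_i^2}{\eta_iN_iE_i}=\frac2{\eta_iE_i}\le2^{-i}.$$

*Notices.* By Lemma 7, the conditional probability that $e$ receives a level-$i$ notice during a given level-$(i+1)$ period is at most

$$N_iAr_i^dE_i^{-a}\le q_i:=\frac1{E_iE_{i+1}} .$$

The indicators of these events are therefore dominated by i.i.d. Bernoulli variables of mean $q_i$. Call them $\xi_1,\xi_2,\dots$, counting backwards from time $t$.

A window that meets $k$ of these periods has length at least $(k-2)^+E_{i+1}$. Hence

$$Z_i''(t)\le E_{i+1}\Big(\xi_1+\xi_2+\sup_{k\ge2}\sum_{j=3}^k(\xi_j-\eta_i)\Big).$$

Since $q_i\le\eta_i/2$, (F2) gives $\mathbb EZ_i''(t)\le3q_iE_{i+1}/\eta_i\le2^{-i}$.

Summing over $i$, the average of $\mathbb EZ$ over any initial time interval is at most $4$. Lemma 5 yields

$$\bar Q_e\le6B+17\le13M^9 .$$

The controller uses $K=12\Delta T$ places per lane, and $\log M=O(\log(AH/\varepsilon))$. This proves Theorem 1. ∎
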